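\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}

\begin{document}

\title{Sharper Rate Bounds for Private Structured-Subset Retrieval via Polymatroids and Subspace Arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Structured-Subset Retrieval (PSSR), $N$ non-colluding servers store the same $K$ messages, and a user must hide which member of a public family of $D$-subsets it retrieves. Issa and Heidarzadeh bounded the best rate of balanced $\{0,1\}$-linear schemes from above and below, and left the tightness of both bounds open. We give a converse and a construction that are at least as good for every family, and each is strictly better for some. For every family and every $N\ge2$, we determine the optimal download overhead of linear schemes within a factor $N/(N-1)$, in terms of a minimum-rank parameter of the family. Requiring balance and $\{0,1\}$ coefficients costs nothing when subpacketization is unrestricted. We also obtain exact capacities over all schemes, linear or not. The earlier converse is tight whenever there are at most three candidate demands. For a family with four candidates, the capacity is $6N^2/((2N+1)(3N+1))$, which lies strictly between the two earlier bounds for all $N\ge3$. For another explicit class of families, our construction achieves the capacity and, for large $N$, reduces the overhead of the earlier construction by a factor of order at least $\sqrt D$.
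\end{abstract}

\section{Introduction}

A Private Information Retrieval (PIR) scheme lets a user read from replicated servers without telling any one of them what is being read. Sun and Jafar~\cite{SJ} found the largest retrieval rate, or capacity, for one desired message. Banawan and Ulukus~\cite{BU} studied Multi-message PIR (MPIR), in which any $D$ of the $K$ messages may be requested, and found the capacity when $K\le 2D$ or $D\mid K$. Better schemes for other parameters were obtained by linear programming in~\cite{HWS}.

Issa and Heidarzadeh~\cite{IH} proposed Private Structured-Subset Retrieval (PSSR), in which only the members of a given family of $D$-subsets can be requested. Their main theorem places the best rate of balanced $\{0,1\}$-linear schemes between two numbers. The upper bound $R^*$ applies the recursive converse of~\cite{SJ,CWJ} along an ordering of the candidate demands. The lower bound $R_*$ optimizes over schemes in which each server uses each subpacket at most once. The bounds agree for contiguous blocks~\cite{IH2}. Whether either is tight in general is posed as an open problem in~\cite{IH}.

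In this paper, we strengthen both bounds and show that neither $R^*$ nor $R_*$ is tight in general. Our converse compares different orderings through submodularity. Our construction starts from a collection of subspaces, one per message, and aligns the interference using the symmetries of that collection. For linear schemes, the two arguments determine the download in excess of the $D$ desired messages within a factor $N/(N-1)$, for every family. They also give the exact capacity of all families with at most three candidates, of a four-candidate family on which both earlier bounds are loose, and of a class on which the gain over the earlier construction is unbounded.

Several ingredients come from earlier work. The submodularity we use is familiar from multiple-access channels~\cite{TH}, and submodular inequalities have been applied to the storage cost of PIR in~\cite{GZT}. Hiding a query by random invertible precoding is taken from~\cite{SJ2}. Compressing redundant answers by linear combinations appears in~\cite{BU,SJ3}. Our rank parameter is analogous to the minrank of index coding~\cite{BBJK}. Decodability rests on a theorem about non-commutative rank~\cite{FR,IQS}.

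\section{Problem Setup}

We use the model of~\cite{IH}. Write $[1:K]=\{1,\dots,K\}$, let $q$ be a power of a prime $p$, and measure entropy in $q$-ary units. Each of $N\ge2$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\F_q^L$. The \emph{subpacketization level} $L$ may be chosen freely. The demand is one of $E$ \emph{candidates} $W_1,\dots,W_E\subseteq[1:K]$, each of size $D<K$, whose union is $[1:K]$. Let $B_j=[1:K]\setminus W_j$.

The user sends a query $Q_n$ to server $n$. The tuple $Q=(Q_1,\dots,Q_N)$ is independent of the messages, and the answer $A_n$ is a function of $Q_n$ and the messages. \emph{Correctness} means that, for demand $W_j$, the queries and answers determine $X_{W_j}$. \emph{Privacy} means that, for each $n$, the law of $(Q_n,A_n,X_{[1:K]})$ does not depend on $j$. The \emph{rate} and the \emph{overhead} are
\[
R=\frac{DL}{\sum_n H(A_n\mid Q_n)},\qquad \omega(R)=\frac DR-D .
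\]
Thus the overhead is the excess download, measured in messages.

A scheme is \emph{linear} if each answer is the product of a matrix, determined by the query, with the vector of message symbols. It is \emph{balanced $\{0,1\}$-linear} if these matrices have entries in $\{0,1\}$, and the query and answer lengths are the same at all servers. Let $C_{01}\le C_{\rm lin}\le C$ be the suprema of the rates of balanced $\{0,1\}$-linear, linear, and arbitrary schemes, taken over all $L$.

Theorem~1 of~\cite{IH} states that $R_*\le C_{01}\le R^*$, where
\begin{equation}\label{eq:old}
\omega(R^*)=\max_{\pi}\sum_{j=2}^{E}\frac{1}{N^{j-1}}\Bigl|W_{\pi(j)}\setminus\bigcup_{k<j}W_{\pi(k)}\Bigr|
\end{equation}
and $\pi$ ranges over the permutations of $[1:E]$. The rate $R_*$ is the optimum of a program whose relevant constraints are recalled in Section~\ref{sec:compare}.

\section{Main Results}

A \emph{polymatroid} is a nondecreasing submodular function $f$ on the subsets of $[1:K]$ with $f(\emptyset)=0$. Call it \emph{feasible} if
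\begin{equation}\label{eq:feas}
Nf(U\cup S)\ge |U|+f(S)\qquad\text{for all } j,\ U\subseteq W_j,\ S\subseteq B_j .
\end{equation}

Let $\Fb$ be the algebraic closure of $\F_q$. An \emph{arrangement} is a list of subspaces $V_1,\dots,V_K$ of a finite-dimensional $\Fb$-vector space. Put $V_S=\sum_{i\in S}V_i$ and $V=V_{[1:K]}$. Let $\mathcal E_j$ be the algebra of linear maps $g:V_{B_j}\to V_{B_j}$ with $gV_i\subseteq V_i$ for all $i\in B_j$. A subspace $Z\subseteq V_{B_j}$ is \emph{$j$-invariant} if $gZ\subseteq Z$ for all $g\in\mathcal E_j$. For a positive integer $L$, the arrangement is \emph{$L$-admissible} if $\dim V_i\le L$ for all $i$ and
\begin{equation}\label{eq:adm}
N\dim(V_U+Z)\ge |U|L+\dim Z\qquad\text{for all } j,\ U\subseteq W_j,\ j\text{-invariant } Z .
\end{equation}

\begin{theorem}\label{thm:main}
Define $R^{**}$ and $R_{**}$ by
\[
\omega(R^{**})=\min_{f}\max_j f(B_j),\qquad
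\omega(R_{**})=\inf_{L,\,(V_i)}\max_j\frac{\dim V_{B_j}}{L},
\]
where $f$ ranges over feasible polymatroids and $(V_i)$ over $L$-admissible arrangements. For every demand family, every $N\ge2$ and every $q$,
\[
R_*\le R_{**}\le C_{01}=C_{\rm lin}\le C\le R^{**}\le R^* .
\]
\end{theorem}

The two new bounds come from the same inequality. Each $V_S$ with $S\subseteq B_j$ is $j$-invariant, and \eqref{eq:adm} for $Z=V_S$ is \eqref{eq:feas} for $f(S)=\dim V_S/L$.

For the next result, let $\delta=\max_{j,k}|W_j\setminus W_k|$ and
\begin{equation}\label{eq:kappa}
\kappa=\inf\Bigl\{\frac1r\max_j\dim V_{B_j}\ :\ r\ge1,\ \dim V_i=r\ \text{for all } i,\ \dim V_{W_j}=Dr\ \text{for all } j\Bigr\}.
\end{equation}
This is the least normalized rank of the undesired messages when every candidate is represented by independent subspaces. It does not depend on $N$.

\begin{theorem}\label{thm:rank}
For every demand family, every $N\ge2$ and every $q$,
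\[
\frac{\kappa}{N}\le\omega(C_{01})\le\frac{\kappa}{N-1}.
\]
Moreover, $\delta\le\kappa\le2\delta$, and for arbitrary schemes $\delta/N\le\omega(C)\le2\delta/(N-1)$.
\end{theorem}

The remaining results give exact capacities over all schemes.

\begin{theorem}\label{thm:small}
Let $N\ge2$, and let $q$ be arbitrary.
\begin{itemize}
\item[(a)] If $E\le3$, then $C_{01}=C=R^*$.
\item[(b)] For $K=6$ and $W_1=\{4,5,6\}$, $W_2=\{3,5,6\}$, $W_3=\{1,3,4\}$, $W_4=\{1,2,5\}$,
\[
R_{**}=C_{01}=C=R^{**}=\frac{6N^2}{(2N+1)(3N+1)}<\frac{3N^2}{3N^2+2N+1}=R^* .
\]
For this family, $R_*<C$ whenever $N\ge3$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:core}
Let $m\ge2$ and $1\le d\le D/2$. Split $K=D+dm$ messages into a core of size $D$ and $d$ groups of size $m$. Let the candidates be all $D$-sets with at most one message from each group. For every $N\ge2$ and every $q$,
\begin{equation}\label{eq:core}
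\omega(R_{**})=\omega(C)=\frac dN+d\sum_{l=1}^{m-1}\frac1{N^{l}} .
\end{equation}
If $m=d\ge2$ and $D=d^2$, this is at most $2d/(N-1)$, whereas $\omega(R_*)\ge(1-1/e)\,d^2/(N+E)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:rank} are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}. Theorems~\ref{thm:small} and~\ref{thm:core} are proved in Section~\ref{sec:ex}.

\begin{remark}
For a fixed family, \eqref{eq:old} equals $\delta/N+O(N^{-2})$. By Theorem~\ref{thm:rank}, the true coefficient of $1/N$ for the schemes considered in~\cite{IH} is $\kappa$. In Theorem~\ref{thm:small}(b), $\delta=2$ and $\kappa=5/2$, so $R^*$ already misses the leading term of the overhead. By part (a), four is the least number of candidates for which $R^*$ can fail to be tight.
\end{remark}

\begin{remark}
The gains cannot be obtained from an MPIR scheme. In Theorem~\ref{thm:small}(b) with $N=3$, the MPIR capacity is $27/36$, while $C=27/35$ and $R^*=27/34$. In the last part of Theorem~\ref{thm:core} we have $K=2D$, so every MPIR scheme has overhead at least $d^2/N$ by~\eqref{eq:old}. As $N\to\infty$, our overhead is smaller than both this value and $\omega(R_*)$ by a factor of at least $(1-1/e)\sqrt D/2$.
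\end{remark}

\begin{remark}
The bound $R^{**}$ is given by a finite linear program. In contrast, $R_{**}$ and $\kappa$ involve arrangements of unbounded dimension, and we give no general algorithm for evaluating them. Our rates are approached as $L$ grows, and we do not improve the subpacketization bounds of~\cite{IH}.
\end{remark}

\section{Converse Proofs}\label{sec:conv}

\subsection{The Polymatroid Bound}

Given a scheme of rate $R$, write $S^c=[1:K]\setminus S$ and define
\begin{equation}\label{eq:f}
f(S)=\frac1{NL}\sum_{n=1}^N H(A_n\mid Q_n,X_{S^c}).
\end{equation}
By privacy, $f$ does not depend on the demand. We may replace $Q_n$ by $Q$ in~\eqref{eq:f}, because $Q$ is independent of the messages and $A_n$ is a function of $Q_n$ and the messages.

\begin{lemma}\label{lem:poly}
The function $f$ is a feasible polymatroid, and $\omega(R)\ge\max_j f(B_j)$.
\end{lemma}

\begin{proof}
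Clearly $f(\emptyset)=0$. For $i\notin S$, independence of the messages gives
\[
f(S\cup\{i\})-f(S)=\frac1{NL}\sum_n I\bigl(X_i;A_n,X_{(S\cup\{i\})^c}\mid Q\bigr).
\]
This is nonnegative and does not increase as $S$ grows, so $f$ is a polymatroid.

Now let the demand be $W_j$, let $A=(A_1,\dots,A_N)$, and take $U\subseteq W_j$ and $S\subseteq B_j$. Since $(A,Q)$ determines $X_U$,
\[
NLf(U\cup S)\ge H(A\mid Q,X_{(U\cup S)^c})=|U|L+H(A\mid Q,X_{S^c})\ge|U|L+Lf(S).
\]
The last step bounds a joint entropy below by the average of its marginal entropies. This proves~\eqref{eq:feas}. Taking $U=W_j$ and $S=B_j$ gives $D/R=Nf([1:K])\ge D+f(B_j)$.
\end{proof}

Hence $C\le R^{**}$. Any feasible $f$ satisfies $Nf(S)\ge|S\cap W_j|+f(S\setminus W_j)$ for all $S$ and $j$. Starting from $S=B_{\pi(1)}$ and applying this with $j=\pi(2),\dots,\pi(E)$ shows that $f(B_{\pi(1)})$ is at least the sum in~\eqref{eq:old}. Hence $R^{**}\le R^*$. In particular, $\omega(C)\ge\delta/N$.

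\subsection{The Rank Bound for Linear Schemes}

We use Rado's theorem~\cite{Rado} in the following form. One can choose linearly independent vectors, one from each member of a finite list of subspaces, provided that any $k$ members span a space of dimension at least $k$, for every $k$.

Consider a linear scheme of rate $R$. For a fixed query, the answer has the form $\sum_iG_iX_i$. Its entropy given $X_{S^c}$ is the dimension of $\sum_{i\in S}\operatorname{im}G_i$, which is unchanged on extending scalars to $\Fb$. These dimensions are integers bounded by $KL$. So $Nf$ is a nonnegative combination of finitely many dimension functions of arrangements.

Multiply the coefficients by an integer $r$, round them up, and form the corresponding direct sum of arrangements. As $r\to\infty$, the result satisfies
\[
rNf(S)\le\dim V_S\le rNf(S)+O(1)\qquad\text{for all }S .
\]
By~\eqref{eq:feas}, $\dim V_U\ge r|U|$ for all $U\subseteq W_j$. Apply Rado's theorem with each $V_i$, $i\in W_j$, listed $r$ times. It shows that we can choose $r$ vectors in each $V_i$ so that the $Dr$ vectors belonging to $W_j$ are independent. This is a nonempty Zariski-open condition on the choice of all $Kr$ vectors. Since $\Fb$ is infinite, one choice works for every $j$.

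The spans of the chosen vectors form an arrangement allowed in~\eqref{eq:kappa}. Letting $r\to\infty$ gives $\kappa\le N\max_jf(B_j)\le N\omega(R)$. Thus $\omega(C_{01})\ge\omega(C_{\rm lin})\ge\kappa/N$.

\section{Achievability Proofs}\label{sec:ach}

\subsection{Reduction to Balanced $\{0,1\}$-Linear Schemes}

\begin{lemma}\label{lem:01}
If a linear scheme of rate $R$ exists over some finite field of characteristic $p$, then $C_{01}\ge R$. In particular, $C_{01}=C_{\rm lin}$.
\end{lemma}

\begin{proof}
\emph{Balancing.} Replace each query by the row space of its matrix, and let the server answer using a fixed basis of that space. This preserves privacy, correctness and rate, and leaves finitely many query tuples. The privacy constraints and the expected download are linear, with rational coefficients, in the probabilities of the decodable tuples. We may therefore take these probabilities to be rational without lowering the rate.

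Let $M$ be a common denominator. For each demand, list $M$ tuples with the prescribed frequencies, and apply them in uniformly random order to $M$ disjoint segments of the messages. Each server sees a uniformly random ordering of a multiset that does not depend on the demand. Repeat this independently $N$ times, shifting the server labels cyclically. With $L$ denoting the new message length, every query is now a $t\times KL$ matrix, where $t$ is fixed and $DL/(Nt)\ge R$.

\emph{Changing the field.} Express every matrix entry as a matrix over $\F_p$, using a basis of the field. This multiplies $t$ and $L$ by the same factor. Decoding is a matrix identity over $\F_p$, so the resulting scheme also works for messages over $\F_q$.

\emph{Changing the coefficients.} Take messages with $Ls^{p-1}$ symbols $X_{i,l}(z)$, where $l\in[1:L]$ and $z\in[1:s]^{p-1}$. Draw one query tuple and use it at every $z$. Write each coefficient as $-k$ with $0\le k\le p-1$. Replace the term $-kX_{i,l}(z)$ by the sum of $X_{i,l}(z')$ over all $z'$ that differ from $z$ in exactly one coordinate, that coordinate being among the first $k$. All coefficients are now $0$ or $1$.

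The new term equals the old one plus the sums of $X_{i,l}$ along $k$ axis-parallel lines of the grid. Let every server also return all $KL(p-1)s^{p-2}$ such line sums. The user subtracts them and decodes as before. Each new query is a fixed function of the old one, so privacy holds. The overhead grows by at most $NK(p-1)/s$, which tends to zero as $s\to\infty$.
\end{proof}

\subsection{A Scheme from an Admissible Arrangement}

For a linear space $\mathcal B$ of linear maps, let $\mathcal B(Y)$ be the span of the images of $Y$ under its members. Let $\mathcal M_t$ be the space of $t\times t$ matrices. We need the following known result; see~\cite[Sec.~1.2 and Thm.~5.11]{IQS}, and also~\cite{FR}.

\begin{lemma}\label{lem:nc}
Let $\mathcal X,\mathcal Y$ be finite-dimensional spaces over an infinite field, and let $\mathcal B$ be a linear space of linear maps $\mathcal X\to\mathcal Y$. If $\dim\mathcal B(Y)\ge\dim Y$ for every subspace $Y\subseteq\mathcal X$, then $\mathcal B\otimes\mathcal M_t$ contains an injective map for some $t\ge1$.
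\end{lemma}

The cited statement has $\dim\mathcal X=\dim\mathcal Y$. The general case follows by adding to $\mathcal X$ a summand of dimension $\dim\mathcal Y-\dim\mathcal X$ and allowing all maps on that summand.

Fix an $L$-admissible arrangement. We construct a linear scheme with overhead at most $\max_j\dim V_{B_j}/L$. By Lemma~\ref{lem:01}, this proves $R_{**}\le C_{01}$.

\subsubsection*{Step 1: Alignment}
Fix $j$. Let $\mathcal X_j=(\Fb^{L})^{W_j}\oplus V_{B_j}$, and let $\mathcal B_j$ consist of all maps $\Phi=(\Phi_1,\dots,\Phi_N):\mathcal X_j\to V^N$ of the form
\begin{equation}\label{eq:Phi}
\Phi_n(x,v)=\sum_{i\in W_j}G_{n,i}\,x_i+g_nv,\qquad G_{n,i}\in\operatorname{Hom}(\Fb^L,V_i),\quad g_n\in\mathcal E_j .
\end{equation}
Given a subspace $Y\subseteq\mathcal X_j$, let $U$ be the set of $i\in W_j$ for which $x_i$ is not identically zero on $Y$. Let $Z$ be the span of all $gv$ with $g\in\mathcal E_j$ and $(x,v)\in Y$. Then $Z$ is $j$-invariant and $\dim Y\le|U|L+\dim Z$. The maps in~\eqref{eq:Phi} can be chosen independently of one another, so $\mathcal B_j(Y)=(V_U+Z)^N$. Thus~\eqref{eq:adm} gives the hypothesis of Lemma~\ref{lem:nc}.

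If the conclusion of that lemma holds for $t$, then it holds for every multiple of $t$, by taking direct sums. So one $t$ serves all $j$. Replace $V_i$ by $V_i\otimes\Fb^t$ and $L$ by $Lt$. On $\mathcal B_j\otimes\mathcal M_t$, each of the following is a nonempty Zariski-open condition: $\Phi$ is injective; $g_n$ is invertible; $G_{n,i}$ maps onto $V_i$. The last uses $\dim V_i\le L$. Choose $\Phi^j$, with components $G^j_{n,i}$ and $g^j_n$, satisfying all of these conditions.

For $i\in B_j$, fix a surjection $P_i:\Fb^L\to V_i$ and put $G^j_{n,i}=g^j_nP_i$. Now $G^j_{n,i}$ maps onto $V_i$ for all $n$ and all $i\in[1:K]$, and
\begin{equation}\label{eq:ans}
\sum_{i=1}^KG^j_{n,i}x_i=\Phi^j_n\Bigl(x_{W_j},\sum_{i\in B_j}P_ix_i\Bigr).
\end{equation}

\subsubsection*{Step 2: Compression}
Let $M=DL+\max_j\dim V_{B_j}$. Since $\dim\mathcal X_j\le M$, the map $\Phi^j$ stays injective when only a suitable set of at most $M$ coordinates of $V^N$ is kept. Take the direct sum of $N$ copies of the construction, with the server labels shifted cyclically, and retain the notation $V_i,V,G^j_{n,i},\Phi^j$. Messages now have length $NL$, and at most $M$ coordinates are kept at each server.

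Hence, for each $j$, there are linear maps $\pi_1,\dots,\pi_N:V\to\Fb^M$ such that $(\pi_n\Phi_n^j)_{n}$ is injective. This is again a nonempty Zariski-open condition. We fix one tuple $(\pi_n)_n$ that works for all $j$.

\subsubsection*{Step 3: Queries}
The finitely many subspaces and maps chosen above are defined over a finite field $\F\subset\Fb$, over which we now work. The user draws independent uniform matrices $\Pi_1,\dots,\Pi_K\in GL_{NL}(\F)$. For demand $W_j$, it sends server $n$ the matrices $\pi_nG^j_{n,i}\Pi_i$, $i\in[1:K]$, and receives
\[
A_n=\sum_{i=1}^K\pi_nG^j_{n,i}\Pi_iX_i .
\]
By~\eqref{eq:ans} and Step~2, the answers determine $\Pi_iX_i$, and hence $X_i$, for all $i\in W_j$.

The group $GL_{NL}(\F)$ acts transitively on the surjections $\F^{NL}\to V_i$. So, for fixed $n$, the maps $G^j_{n,i}\Pi_i$ are independent uniform surjections, whatever $j$ is. Since $\pi_n$ does not depend on $j$, the scheme is private. It downloads $NM$ symbols to recover $DNL$, which gives the claimed overhead.

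\subsection{Comparison with the Earlier Construction}\label{sec:compare}

The rate $R_*$ is the maximum of $DL/(N\sum_ST_S)$ over the solutions of the constraints in~\cite[Thm.~1]{IH}. Here $T_S$ counts the sums with support $S$ returned by each server. Fix $W=W_j$ and $B=B_j$. The constraints involve nonnegative integers $I_{S,F}$, for $S\not\subseteq W$ and $\emptyset\ne F\subseteq W\setminus S$, and $J_{F,i}$, for $i\in F\subseteq W$ with $|F|\ge2$. (We have summed the $J$-variables of~\cite{IH} over their round index.) With $e_F=T_F+(N-1)\sum_SI_{S,F}$, the constraints include
\begin{gather}
\sum_FI_{S,F}+(N-1)\sum_{\emptyset\ne F\subseteq S\cap W}I_{S\setminus F,F}\le T_S\qquad(S\not\subseteq W),\label{eq:c1}\\
e_{\{i\}}+\sum_{F\ni i}J_{F,i}=\frac LN\quad(i\in W),\qquad\quad \sum_{i\in F}J_{F,i}\le e_F\quad(F\subseteq W,\ |F|\ge2),\label{eq:c2}\\
\sum_{S\ni i}T_S\le L\qquad(i\in[1:K]).\label{eq:c3}
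\end{gather}

The \emph{coordinate arrangement} of $(T_S)$ has $T_S$ basis vectors labelled $S$ for each nonempty $S$, and $V_i$ is spanned by those whose label contains $i$. For $\emptyset\ne P\subseteq B$, let $M_P$ be spanned by the basis vectors whose label satisfies $S\cap B=P$. Then $V_B=\bigoplus_PM_P$, and every map that is block diagonal for this decomposition belongs to $\mathcal E_j$. Hence every $j$-invariant subspace is a sum of some of the spaces $M_P$.

\begin{lemma}\label{lem:coord}
If \eqref{eq:c1}--\eqref{eq:c3} hold for every $j$, the coordinate arrangement is $L$-admissible.
\end{lemma}

\begin{proof}
Constraint~\eqref{eq:c3} says that $\dim V_i\le L$. Fix $U\subseteq W$. For $P\subseteq B$, let $h_P$ be the sum of $T_S$ over all $S$ with $S\cap B=P$ and $S\cap U\neq\emptyset$. For $P\neq\emptyset$, let $y_P$ be the sum of $I_{S,F}$ over all pairs with $S\cap B=P$ and $F\cap U\ne\emptyset$.

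Summing~\eqref{eq:c1} over all $S$ with $S\cap B=P$ gives $Ny_P\le\dim M_P$. Summing only over those that meet $U$ gives $(N-1)y_P\le h_P$. By~\eqref{eq:c2},
\[
\frac{|U|L}N\le\sum_{F\subseteq W:\,F\cap U\ne\emptyset}e_F=h_\emptyset+(N-1)\sum_{P\ne\emptyset}y_P .
\]
For $Z=\bigoplus_{P\in\mathcal P}M_P$, where $\emptyset\notin\mathcal P$, we conclude that
\[
N\dim(V_U+Z)-\dim Z=N\sum_{P\notin\mathcal P}h_P+(N-1)\sum_{P\in\mathcal P}\dim M_P
\ge Nh_\emptyset+N(N-1)\sum_{P\neq\emptyset}y_P\ge|U|L .\qedhere
\]
\end{proof}

For an optimal solution, \eqref{eq:adm} with $U=W_j$ and $Z=V_{B_j}$ gives
\begin{equation}\label{eq:oldcost}
\frac{\dim V_{B_j}}L\le\frac{N\dim V}L-D=\omega(R_*).
\end{equation}
Thus $R_*\le R_{**}$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{Approaching the Rank Bound}

Take an arrangement allowed in~\eqref{eq:kappa}, and let $k=\max_j\dim V_{B_j}\ge r$. Using columns of a Vandermonde matrix, choose subspaces $F_1,\dots,F_K\subseteq\Fb^k$ with $\dim F_S=\min\{r|S|,k\}$ for all $S$. Put
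\[
V_i'=V_i^{\oplus(N-1)}\oplus F_i,\qquad L=N(N-1)r .
\]
Then $\dim V_i'=Nr\le L$ and $\dim V'_{B_j}\le Nk$. Let $U\subseteq W_j$, and let $Z$ be any subspace of $V'_{B_j}$. If $r|U|\le k$, then $\dim V'_U=Nr|U|$, so
\[
N\dim(V'_U+Z)\ge(N-1)\dim V'_U+\dim Z=|U|L+\dim Z .
\]
If $r|U|>k$, then $N\dim V'_U=|U|L+Nk\ge|U|L+\dim Z$. So $(V_i')$ is $L$-admissible, and $\omega(C_{01})\le Nk/L=k/((N-1)r)$. Taking the infimum gives $\omega(C_{01})\le\kappa/(N-1)$.

It remains to compare $\kappa$ with $\delta$. The subspaces indexed by $W_l\setminus W_j\subseteq B_j$ are independent, so $\kappa\ge\delta$. For the other direction, take $r=1$. Assign independent lines to the messages of $W_1$. To those of $B_1$, assign lines in general position in a separate $\delta$-dimensional summand. Each $W_j$ has at most $\delta$ elements in $B_1$, so its lines are independent. Each $B_j$ has at most $\delta$ elements in $W_1$, so $\dim V_{B_j}\le2\delta$. Hence $\kappa\le2\delta$. Together with Section~\ref{sec:conv}, this proves Theorem~\ref{thm:rank}.

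\section{Examples with Exact Capacity}\label{sec:ex}

In each arrangement constructed below, $\dim V_i=L/N$ for all $i$, and the subspaces of each candidate are independent. Then $\dim(V_U+Z)\ge|U|L/N+\dim Z-\dim(Z\cap V_{W_j})$ for $U\subseteq W_j$. So admissibility follows from
\begin{equation}\label{eq:crit}
\dim Z-\dim(Z\cap V_{W_j})\ge\frac{\dim Z}N\qquad\text{for all $j$ and all $j$-invariant $Z$.}
\end{equation}

\subsection{Arrangements on Six Messages}

Both parts of Theorem~\ref{thm:small} use the following construction, with $K=6$ and $D=3$. Let $Y=\Fb^{N-1}$. Take spaces $V_1,\dots,V_6$ of equal dimension, and injective maps $\phi_{j,i}:Y\to V_i$ for $i\in B_j$. For $y=(y_1,\dots,y_E)\in Y^E$, define $\rho(y)\in\bigoplus_iV_i$ by
\[
\rho(y)_i=\sum_{j:\,i\in B_j}\phi_{j,i}\,y_j .
\]
The arrangement consists of the images of the $V_i$ in $(\bigoplus_iV_i)/\rho(Y^E)$. In each application we check, for every $j$, that:
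\begin{itemize}
\item[(i)] if $\rho(y)$ vanishes on $B_j$, then $y=0$;
\item[(ii)] if $\rho(y)$ vanishes on $W_j$, then $y_l=0$ for all $l\ne j$.
\end{itemize}
By (i), the spaces $V_i$, $i\in W_j$, embed in the quotient and are independent there. By (ii), $V_{B_j}$ is $\bigoplus_{i\in B_j}V_i$ modulo only the vectors $(\phi_{j,i}y_j)_{i\in B_j}$. The overlap $O_j=V_{B_j}\cap V_{W_j}$ consists of the classes of the restrictions to $B_j$ of the vectors $\rho(y)$ with $y_j=0$.

Fix $j$, and put $\Lambda_i=\phi_{j,i}Y$ and $\Lambda=\sum_{i\in B_j}\Lambda_i$. We identify $\Lambda$ with $Y\otimes\Fb^2$, so that $\Lambda_i=Y\otimes\ell_i$ for three distinct lines $\ell_i\subset\Fb^2$.

\begin{lemma}\label{lem:inv}
Under (i) and (ii), every nonzero $j$-invariant subspace has one of the forms $Y\otimes\ell$ for a line $\ell$, $V_i$ for $i\in B_j$, or $\Lambda+V_S$ for $S\subseteq B_j$.
\end{lemma}

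\begin{proof}
Write $V_i=\Lambda_i\oplus F_i$, so that $V_{B_j}=\Lambda\oplus\bigoplus_{i\in B_j}F_i$. The algebra $\mathcal E_j$ contains every map $g\otimes\mathrm{id}$ on $\Lambda$ and every map $F_i\to V_i$, each extended by zero on the other summands. An invariant subspace therefore has the form $(Y\otimes H)+V_S$, with $H$ a subspace of $\Fb^2$. It contains $\Lambda$ unless $H$ and the lines $\ell_i$, $i\in S$, all lie in one line.
\end{proof}

\subsection{At Most Three Candidates: Proof of Theorem~\ref{thm:small}(a)}

First consider six messages $a_1,a_2,a_3,b_1,b_2,b_3$, with $W_j=\{a_j,b_k,b_l\}$ whenever $\{j,k,l\}=\{1,2,3\}$. Then $B_j=\{b_j,a_k,a_l\}$. Take $\dim V_i=N$ and $L=N^2$. Choose the two maps into each $V_{a_k}$ to have distinct hyperplanes as images.

The component of $\rho(y)$ at $b_j$ vanishes only if $y_j=0$, which gives (ii). If the components at $a_k$ and $a_l$ also vanish, then $y=0$, which gives (i). We have $\dim V_{B_j}=2N+1$ and $\Lambda=\Lambda_{a_k}\oplus\Lambda_{a_l}$. Also $O_j=H_k\oplus H_l$, where $H_k\subset V_{a_k}$ and $H_l\subset V_{a_l}$ are hyperplanes different from $\Lambda_{a_k}$ and $\Lambda_{a_l}$.

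Each $Y\otimes\ell$ projects onto $\Lambda_{a_k}$ or onto $\Lambda_{a_l}$, so it is not contained in $O_j$. The left side of~\eqref{eq:crit} is therefore at least $1$ for the first two forms in Lemma~\ref{lem:inv}, which have dimension at most $N$. It is at least $2$ when $Z\supseteq\Lambda$, which suffices if $\dim Z\le2N$. It equals $3$ for $Z=V_{B_j}$. Hence the arrangement is admissible, with overhead $2/N+1/N^2$.

Now take any $W_1,W_2,W_3$, repeating a candidate if $E=2$. Messages common to all three are downloaded directly. Say that a message has type $a_j$ if it lies only in $W_j$, and type $b_j$ if it is missing only from $W_j$. Let $\alpha_j$ and $\beta_j$ count these types. Since the candidates have equal size, $c=\alpha_j-\beta_j$ does not depend on $j$. Put $x_j=\min\{\alpha_j,\beta_j\}$, and order the candidates so that $x_3$ is smallest. Partition the remaining messages as follows.
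\begin{itemize}
\item Form $x_3$ copies of the six-message family above.
\item For $j=1,2$, form $x_j-x_3$ pairs of types $(a_j,b_j)$. One message of each pair is demanded, so the overhead is $1/N$ per pair~\cite{SJ}.
\item If $c>0$, form $c$ triples of types $(a_1,a_2,a_3)$. One message of each is demanded, so the overhead is $1/N+1/N^2$ per triple~\cite{SJ}.
\item If $c<0$, form $|c|$ triples of types $(b_1,b_2,b_3)$. Two messages of each are demanded. Three independent lines satisfy~\eqref{eq:crit} with $L=N$, so the overhead is $1/N$ per triple, as in~\cite{BU}.
\end{itemize}
Run independent linear schemes on the parts, repeated to a common message length. This gives
\[
\omega(C_{\rm lin})\le\frac{x_1+x_2+|c|}N+\frac{x_3+\max\{c,0\}}{N^2}
=\frac{\alpha_2+\beta_1}{N}+\frac{\alpha_3}{N^2}.
\]
Since $\alpha_2+\beta_1=|W_2\setminus W_1|$ and $\alpha_3=|W_3\setminus(W_1\cup W_2)|$, the right side is at most $\omega(R^*)$. Theorem~\ref{thm:main} completes the proof. \hfill$\square$

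\subsection{Four Candidates: Proof of Theorem~\ref{thm:small}(b)}

We write sets as strings, so that $B_1=123$, $B_2=124$, $B_3=256$ and $B_4=346$. Let $\omega_0=(5N+1)/(2N^2)$, which is the overhead of the claimed capacity. Any two candidates intersect, so the ordering $W_1,W_3,W_4,W_2$ is optimal in~\eqref{eq:old}. Thus $\omega(R^*)=2/N+1/N^2<\omega_0$.

\subsubsection*{Converse}
Let $f$ be a feasible polymatroid. Applying~\eqref{eq:feas} to $W_4$ gives $f(2)\ge1/N$ and $f(12)\ge2/N$. Applying it to $W_3$ gives $Nf(1234)\ge3+f(2)$. By submodularity,
\begin{equation}\label{eq:chain}
f(B_1)+f(B_2)\ge f(1234)+f(12)\ge\Bigl(\frac3N+\frac1{N^2}\Bigr)+\frac2N=2\omega_0 .
\end{equation}
Hence $\omega(R^{**})\ge\omega_0$.

\subsubsection*{Achievability}
Take $\dim V_i=2N$ and $L=2N^2$. The components of $\rho(y)$ involve the following variables:
\[
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
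\rho(y)_i&y_1,y_2&y_1,y_2,y_3&y_1,y_4&y_2,y_4&y_3&y_3,y_4
\end{array}
\]
For $i\ne2$, choose the maps into $V_i$ with independent images. Choose $\phi_{1,2}$ and $\phi_{2,2}$ with independent images, and put $\phi_{3,2}=\phi_{1,2}+\phi_{2,2}+\psi$. Here $\psi$ is a nonzero map into a complement of the sum of those two images. Any two of the three images in $V_2$ intersect trivially. The third meets the sum of the first two in dimension $\dim\ker\psi\le N-2$.

A zero component at $i\neq2$ forces all the variables in its column to vanish. The same holds at $i=2$ once one of its variables is known to vanish. Conditions (i) and (ii) now follow from the table. Consequently $\dim V_{B_j}=6N-(N-1)=\omega_0L$. We claim that
\begin{equation}\label{eq:three}
\dim O_j\le3(N-1),\qquad \dim\bigl(O_j\cap(\Lambda+V_i)\bigr)\le2(N-1)\quad(i\in B_j),\qquad\dim(O_j\cap\Lambda)\le N-2 .
\end{equation}

The first bound holds because $O_j$ is parametrized by the three variables $y_l$, $l\ne j$. For the second, choose $i'\in B_j\setminus\{i,5\}$ and $l\neq j$ with $i'\in B_l$. The projection $V_{B_j}\to V_{i'}/\Lambda_{i'}$ vanishes on $\Lambda+V_i$. Varying $y_l$ shows that it has rank at least $N-1$ on $O_j$, and the bound follows.

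For the third bound, the element of $O_j$ given by $y$, with $y_j=0$, lies in $\Lambda$ exactly when $\rho(y)_i\in\Lambda_i$ for all $i\in B_j$. For $j=1,2,4$, the table and the pairwise trivial intersections force $y=0$. For $j=3$, component $6$ forces $y_4=0$, and component $2$ requires $\phi_{1,2}y_1+\phi_{2,2}y_2\in\phi_{3,2}Y$. This leaves at most $N-2$ dimensions, and proves~\eqref{eq:three}.

We now check~\eqref{eq:crit} on the list in Lemma~\ref{lem:inv}.
\begin{itemize}
\item For $Z=Y\otimes\ell$ and $Z=\Lambda$, the left side is at least $1$ and $N$, while the right side is less than $1$ and $2$, respectively.
\item For $Z=V_i$ and $Z=\Lambda+V_i$, we have $\dim Z\ge2N$, so $\dim(Z\cap O_j)\le2(N-1)\le(1-1/N)\dim Z$.
\item In the remaining cases $\dim Z\ge4N$, so $\dim O_j\le(1-1/N)\dim Z$.
\end{itemize}
Thus $\omega(R_{**})\le\omega_0$, and Theorem~\ref{thm:main} gives the capacity.

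\subsubsection*{Suboptimality of $R_*$}
Suppose that $\omega(R_*)=\omega_0$, and take the coordinate arrangement of an optimal solution. By Lemma~\ref{lem:coord} and~\eqref{eq:oldcost}, the function $f(S)=\dim V_S/L$ is a feasible polymatroid with $f(B_j)\le\omega_0$ and $Nf([1:6])=3+\omega_0$. So equality holds throughout~\eqref{eq:chain}. This means that $V_{123}\cap V_{124}=V_{12}$ and $N\dim V_{12}=2L$.

The subspace $Z=V_3\cap V_4$ is $4$-invariant and lies in $V_{12}$. Condition~\eqref{eq:adm} with $j=4$ and $U=12$ then forces $Z=0$. Thus no basis vector has a label containing both $3$ and $4$, and so $V_{2456}\cap V_{2356}=V_{256}$. Applying~\eqref{eq:feas} to $W_1$ and $W_2$, with $S=\{2\}$, we obtain
\[
\frac2N\Bigl(3+\frac1N\Bigr)\le f(2456)+f(2356)\le f([1:6])+f(256)\le\frac{3+\omega_0}N+\omega_0 .
\]
This simplifies to $N^2\le2N+1$, which is false for $N\ge3$. \hfill$\square$

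\subsection{A Core and Several Groups: Proof of Theorem~\ref{thm:core}}

\subsubsection*{Converse}
Choose $m$ candidates, the $l$th of which contains the $l$th message of every group. Since $2d\le D$, the first two can be chosen to omit disjoint $d$-subsets of the core. In this order, the candidates contribute $D,2d,d,\dots,d$ new messages. By~\eqref{eq:old}, $\omega(C)$ is at least the right side of~\eqref{eq:core}.

\subsubsection*{Achievability}
Take $L=N^m$ and the following coordinate arrangement. Put $T_{\{i\}}=N^{m-1}$ for each core message $i$. For each nonempty $S$ inside a group, put $T_S=(N-1)^{|S|-1}$, the multiplicity used in~\cite{SJ}. All other $T_S$ are zero. Every $V_i$ has dimension $L/N$. No label contains two messages of one candidate, so the subspaces of each candidate are independent.

Fix a candidate $W$ with complement $B$. If $P$ lies in a group that meets $W$, then $M_P$ has $(N-1)^{|P|}$ basis vectors inside $V_W$ and $(N-1)^{|P|-1}$ outside. For any other $P$, none of its basis vectors is inside $V_W$. Since invariant subspaces are sums of spaces $M_P$, condition~\eqref{eq:crit} holds.

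If $W$ meets $u$ groups, then $B$ contains $u$ core messages. Of the basis vectors belonging to the groups, $V_B$ omits only the $u$ labelled by demanded singletons. Therefore
\[
\frac{\dim V_B}L=\frac uN+d\sum_{l=1}^m\frac1{N^l}-\frac u{N^m}.
\]
This is largest at $u=d$, where it equals the right side of~\eqref{eq:core}.

\subsubsection*{The overhead of $R_*$}
Let $m=d\ge2$ and $D=d^2$. Take an optimal solution for $R_*$, and give each support $S$ the weight $NT_S/L$. With $\omega=\omega(R_*)$, the total weight is $D+\omega$. By Lemma~\ref{lem:coord} and~\eqref{eq:adm} with $Z=0$, the supports that meet a given candidate have weight at least $D$. So the supports that meet every candidate have weight at least $D-E\omega$.

Any such support contains a whole group or more than $d$ core messages, since otherwise some candidate would avoid it. Choose $W$ uniformly among the candidates that meet all $d$ groups. Its complement $B$ meets every group and contains a uniformly random $d$-subset of the core. So $B$ meets each of these supports with probability at least $1-(1-d/D)^d\ge1-1/e$.

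By~\eqref{eq:oldcost}, the supports that meet $B$ have weight at most $N\omega$. Taking expectations gives $N\omega\ge(1-1/e)(D-E\omega)$, and hence $\omega\ge(1-1/e)d^2/(N+E)$. \hfill$\square$

\section{Open Problems and Future Directions}

Theorem~\ref{thm:rank} reduces the leading term of the linear overhead to the parameter $\kappa$. We do not know whether $\kappa$ is computable, or whether it can depend on the characteristic. The supremum of $\kappa/\delta$ over all families lies between $5/4$ and $2$, and its value would give the worst leading-order error of $R^*$ for linear schemes.

By Theorem~\ref{thm:rank}, nonlinear schemes can reduce the optimal linear overhead by a factor of at most $2N/(N-1)$. We do not know whether they can reduce it at all.

Finally, the tensor products in Section~\ref{sec:ach} and the grid in Lemma~\ref{lem:01} require long messages. It would be useful to find the least subpacketization at which the rates in Theorems~\ref{thm:small} and~\ref{thm:core} can be reached or closely approached.

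\end{document}
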